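# The Square-Root Price of Heterogeneity in Distributed Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed sliced inverse regression lets each of $m$ nodes have its own link function, and needs only $O(p)$ numbers from each node. It cannot see symmetric links, which call for second-order methods. We ask whether those methods can be distributed as cheaply, and find that they cannot. Let $N$ be the total sample size and $\lambda$ the signal strength, suppose $m\le p\le N/m$, and ignore logarithmic factors. Firstly, $N\lambda\gtrsim p$ suffices if the links are common or if communication is unlimited. With node-specific links and $O(p)$ bits per node, we give a polynomial-time algorithm that succeeds when $N\lambda\gtrsim m^{1/2}p$. Secondly, we prove that every protocol with this budget needs $N\lambda\gtrsim m^{1/2}p$. This holds for any number of rounds and unlimited computation, even with only two distinct links. Finally, we find the communication threshold for single-index methods of every even order $k$, when the nodes are large enough. For every $k\ge2$, a low-degree bound matches the polynomial-time threshold $m^{1/2}p^{k/2}$.

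## 1 When the Links are Symmetric and Differ across Nodes

Suppose each of $m$ independent nodes holds $n\ge4$ independent and identically distributed observations, and let $N=mn$. Xu, Zhu and Fan (2022) studied the model

$$F_j(Y_{i,j}\mid \mathbf x_{i,j})=F_j(Y_{i,j}\mid \mathbf B^{\mathrm T}\mathbf x_{i,j}),\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}$$

The $p\times d$ orthonormal matrix $\mathbf B$ is shared, while the links $F_j$ are unrelated. Their algorithms transmit $O(p)$ numbers per node. They attain the full-sample rate for $\operatorname{dist}(\widehat{\mathbf B},\mathbf B)=\|\widehat{\mathbf B}\widehat{\mathbf B}^{\mathrm T}-\mathbf B\mathbf B^{\mathrm T}\|_F$ when $m$ is not too large. Later distributed methods include Cui et al. (2023), Zhu, Xu and Zhu (2025) and Li et al. (2026).

The algorithms of Xu, Zhu and Fan use first inverse moments (Li, 1991; Zhu, Zhu and Feng, 2010), which vanish under symmetric links. The classical remedy is to use second moments (Cook and Weisberg, 1991; Li, 1992). Does heterogeneity remain free once this remedy is needed?

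We treat all orders together. Fix functions $z_1,\dots,z_H$ of the response, bounded by one, such as slice indicators. Let $\mathbf{He}_a(\mathbf x)$ be the Hermite tensor of order $a$. It is the symmetric tensor satisfying $\langle\mathbf{He}_a(\mathbf x),\mathbf v^{\otimes a}\rangle=He_a(\mathbf v^{\mathrm T}\mathbf x)$ for unit $\mathbf v$, where $He_a$ is the monic Hermite polynomial. Thus $\mathbf{He}_1=\mathbf x$ and $\mathbf{He}_2=\mathbf x\mathbf x^{\mathrm T}-\mathbf I$.

Unfold $\mathbf{He}_a$ into a $p\times p^{a-1}$ matrix. Let $\boldsymbol\Phi(\mathbf x,Y)$ consist of the blocks $z_h(Y)\mathbf{He}_a(\mathbf x)$, for $h\le H$ and $1\le a\le k$, placed side by side. The kernel matrices of order $k$ are

$$\mathbf T_j=E\,\boldsymbol\Phi(\mathbf x_{1,j},Y_{1,j}),\qquad \boldsymbol\Omega_j=\mathbf T_j\mathbf T_j^{\mathrm T},\qquad \boldsymbol\Omega=m^{-1}\sum_{j=1}^m\boldsymbol\Omega_j .$$

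Fix $\kappa\ge10d$. We impose two conditions.

**(C1)** At every node, $(\mathbf I-\mathbf B\mathbf B^{\mathrm T})\mathbf x$ is $N(\mathbf 0,\mathbf I-\mathbf B\mathbf B^{\mathrm T})$ and independent of $(\mathbf B^{\mathrm T}\mathbf x,Y)$. Moreover, $E\exp(\|\mathbf B^{\mathrm T}\mathbf x\|^2/\kappa)\le2$.

**(C2)** $\lambda\le\lambda_d(\boldsymbol\Omega)\le\lambda_1(\boldsymbol\Omega)\le\kappa\lambda$.

Condition (C1) holds for arbitrary links when the predictors are standard normal. It is stronger than the linearity and constant variance conditions. Condition (C2) involves only the average kernel. The local central subspaces may therefore be different subspaces of $\operatorname{span}(\mathbf B)$, as in Section S1 of the supplement to Xu, Zhu and Fan (2022).

Write $L=\log(Np)$. The positive constants $c$ and $C$ depend only on $d,k,H,\kappa$. For a $p\times d$ orthonormal $\mathbf A$, a superscript $\mathbf A$ means that each block of order $a$ is multiplied on the right by $\mathbf A^{\otimes(a-1)}$. This leaves a bounded number of columns. Let $\operatorname{sym}(\mathbf M)=(\mathbf M+\mathbf M^{\mathrm T})/2$.

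**Algorithm 1**

1. Node $j$ averages $\boldsymbol\Phi$ over four disjoint subsamples of size $\lfloor n/4\rfloor$, obtaining $\widehat{\mathbf T}_{j,1},\dots,\widehat{\mathbf T}_{j,4}$. It sets $\widehat{\boldsymbol\Omega}_j=\operatorname{sym}(\widehat{\mathbf T}_{j,1}\widehat{\mathbf T}_{j,2}^{\mathrm T})$.

2. The center draws a $p\times d$ standard normal matrix $\mathbf V_0$. For $t=1,\dots,\lceil CL\rceil$, it broadcasts $\mathbf V_{t-1}$ and forms $\mathbf V_t=m^{-1}\sum_j\widehat{\boldsymbol\Omega}_j\mathbf V_{t-1}$ from the replies. It then broadcasts an orthonormal basis $\mathbf A$ of the last iterate.

3. Node $j$ sends $\widehat{\mathbf T}^{\mathbf A}_{j,3}$ and $\widehat{\mathbf T}^{\mathbf A}_{j,4}$. The center returns the top $d$ eigenvectors $\widehat{\mathbf B}$ of $m^{-1}\sum_j\operatorname{sym}\{\widehat{\mathbf T}^{\mathbf A}_{j,3}(\widehat{\mathbf T}^{\mathbf A}_{j,4})^{\mathrm T}\}$.

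Numbers are transmitted with $CL^2$ bits. Each node thus sends at most $CpL^3$ bits, and the running time is polynomial.

**Theorem 1.** *Assume (C1), (C2) and $N\lambda\ge CL^C(p+m^{1/2}p^{k/2})$. With probability at least $0.9$, Algorithm 1 satisfies*

$$\operatorname{dist}(\widehat{\mathbf B},\mathbf B)\le CL^C\left\{\Big(\frac{p}{N\lambda}\Big)^{1/2}+\frac{(mp)^{1/2}}{N\lambda}\right\}. \tag{1.2}$$

The ingredients of this algorithm have precedents. Duchi et al. (2022) and Niu et al. (2024) multiply independent local statistics in multi-task linear regression, and (1.2) has the form of the rate of Niu et al. For a single population, Damian et al. (2024) and Damian, Lee and Bruna (2025) use Hermite tensors to reach the sample size $p^{k/2}$. Step 2 is a form of tensor unfolding (Montanari and Richard, 2014), with the node index as an extra mode.

The next result provides benchmarks. A *centralized* estimate may use all observations together with their node labels.

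**Theorem 2.** *Assume (C1) and (C2). The bound (1.2) is attained with probability at least $0.9$*

*(a) by a centralized estimate, if $N\lambda\ge CL^C\{p+(mp)^{1/2}\}$;*

*(b) in polynomial time with $CpL^3$ bits per node, if $k=2$, all nodes have the same distribution, and $N\lambda\ge CL^Cp$;*

*(c) with $CpL^3$ bits per node, if $d=1$ and $N\lambda\ge CL^Cmp$.*

Parts (a) and (c) use exhaustive search. For $k=1$, the requirements of Theorem 1 and Theorem 2(a) coincide. For $k=2$ and $m\le p$, they differ by a factor $m^{1/2}$. We show next that no other algorithm with this budget avoids that factor.

## 2 Distributed and Centralized Estimates Revisited

In a *$b$-bit protocol*, the nodes write bits on a public board, and each node writes at most $b$ bits in total. The board determines who writes next and what the final estimate is. Public and private randomness are allowed. Broadcasts by the center are free, and neither rounds nor computation are limited.

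In the examples below, $d=H=1$, $z_1(Y)=\operatorname{sign}(Y)$ and $0<\theta\le1$. The direction $\mathbf B=\boldsymbol\beta$ is uniform on the unit sphere, and $\sigma_1,\dots,\sigma_m$ are independent fair signs. Each node thus uses one of two links with equal probability, as in Example 4 of Xu, Zhu and Fan (2022). Conditions (C1) and (C2) hold for every value of $\boldsymbol\beta$ and of the signs.

**Example 1:** Let $k=2$, let $Y$ be a fair sign, and at node $j$ let

$$\mathbf x\mid Y\sim N\{\mathbf 0,\ \mathbf I+(\sigma_j\theta Y+\theta^2/2)\boldsymbol\beta\boldsymbol\beta^{\mathrm T}\}.$$

Two classes differ in variance along $\boldsymbol\beta$, and the class with the larger variance depends on the node. Here $\lambda=\theta^2$.

**Example 2:** Let $k$ be even, and let $Y=\sigma_j\theta He_k(\boldsymbol\beta^{\mathrm T}\mathbf x)+\varepsilon$, where $\mathbf x$ and $\varepsilon$ are independent and standard normal. Here $\lambda\asymp\theta^2$.

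Our main result is the following.

**Theorem 3.** *Let $p\ge C$ and $L\le p\le b\le p^k$. Put $n_*=\max(n,p)$ in Example 1 and $n_*=\max(n,p^kL)$ in Example 2. If*

$$mn_*\lambda\le \frac{c\,p}{bL^k}\,\min\big(mp,\ m^{1/2}p^{k/2}\big), \tag{2.1}$$

*then every $b$-bit protocol has $\operatorname{pr}\{\operatorname{dist}(\widehat{\boldsymbol\beta},\boldsymbol\beta)\le1\}\le1/4$.*

The same factor $m^{1/2}$ appears when computation is limited instead of communication. In that case no restriction on $n$ or on the parity of $k$ is needed.

**Example 3:** Let $k\ge2$, $\mathbf x\sim N(\mathbf 0,\mathbf I)$, and $\operatorname{pr}(Y=y\mid\mathbf x)=\{1+\sigma_j\theta yf(\boldsymbol\beta^{\mathrm T}\mathbf x)\}/2$ for $y=\pm1$. Here $f$ vanishes outside $[-1,1]$. On that interval it is the degree-$k$ orthogonal polynomial for the normal weight, scaled so that $\max|f|=1$. Its first nonzero Hermite coefficient has order $k$, so $\lambda\asymp\theta^2$.

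**Theorem 4.** *Consider Example 3, and let the subscript $0$ refer to $\theta=0$.*

*(a) Let $G$ be a polynomial of degree at most $D\le p$ in all the predictors, whose coefficients are arbitrary functions of the responses. Then*

$$(EG-E_0G)^2\le\left[\exp\left\{\frac{N^2\theta^4D^k}{2mp^k}\right\}-1\right]\operatorname{var}_0(G).$$

*(b) If $N\theta^2\le\max\{p,(mp)^{1/2}\}/8$, every centralized unit-vector estimate has $E(\widehat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta)^2\le Cp^{-1/2}$.*

Part (a) says that tests of polylogarithmic degree fail when $N\lambda$ is below $m^{1/2}p^{k/2}$ by a sufficient logarithmic factor. This is the usual low-degree evidence of hardness (Kunisky, Wein and Bandeira, 2019). It is not a proof against all polynomial-time algorithms. Theorem 3, by contrast, rests on no conjecture.

Suppose $k=2$, $n\ge p$, and $N$ is polynomial in $p$. Up to logarithmic factors, the value of $N\lambda$ needed for recovery is as follows. The first row is the case of a single population.

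| Links | Communication per node | Threshold for $N\lambda$ |
|---|---|---|
| common | $p$ bits, or unlimited | $p$ |
| node-specific | unlimited | $p+(mp)^{1/2}$ |
| node-specific | $p$ bits | $m^{1/2}p$ |

For $m\le p$, neither heterogeneity nor short messages costs anything alone, but together they cost a factor $m^{1/2}$. By (2.1), reaching the centralized threshold then takes at least about $m^{1/2}p$ bits per node. For even $k\ge4$, $d=1$ and $n\ge p^k$, Theorems 1, 2(c) and 3 give the threshold $\min(mp,m^{1/2}p^{k/2})$. Thus up to $p^{k-2}$ cooperating nodes need as strong a signal as one node working alone.

Some lower bound on $n$ is necessary for these conclusions, because a very small node can transmit its whole sample. We do not determine the communication threshold for $n<p$ or for odd $k\ge3$.

The work closest to Theorem 3 is Dudeja and Hsu (2024), on tensor PCA and related models with identically distributed data. We follow their outline, which uses the Hellinger inequality of Jayram (2009) and Braverman et al. (2016) to reduce the problem to one node. A loss of $m^{1/2}$ is also known in distributed testing of a normal mean with very short messages (Szabó, Vuursteen and van Zanten, 2023). That loss disappears at $p$ bits per node.

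The new step here is Lemma 4. It shows that the first-order information in a message cancels between the two links. The cancellation persists when the local signal $n\lambda$ is nearly as large as $p$, although the local likelihood ratios then have exponentially large variance.

## 3 Some Useful Lemmas

Lemmas 1 and 2 serve the upper bounds, and Lemmas 3 and 4 serve Theorem 3. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Lemma 1.** *Under (C1), $\|\langle\boldsymbol\Phi,\mathbf G\rangle\|_r\le Cr^{k/2}\|\mathbf G\|_F$ for all fixed $\mathbf G$ and $r\ge2$. Moreover, $\operatorname{span}(\boldsymbol\Omega)\subseteq\operatorname{span}(\mathbf B)$. Put $\boldsymbol\Omega(\mathbf A)=m^{-1}\sum_j\mathbf T_j^{\mathbf A}(\mathbf T_j^{\mathbf A})^{\mathrm T}$, $U(\mathbf A)=\operatorname{tr}\{\mathbf A^{\mathrm T}\boldsymbol\Omega(\mathbf A)\mathbf A\}$ and $\Delta=\operatorname{dist}^2(\mathbf A,\mathbf B)/2$. Then*

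$$(1-\Delta)_+^{k}\,\boldsymbol\Omega\preceq\boldsymbol\Omega(\mathbf A)\preceq\boldsymbol\Omega,\qquad (1-\Delta)_+^k\operatorname{tr}\boldsymbol\Omega\le U(\mathbf A)\le\operatorname{tr}\boldsymbol\Omega-\lambda_d(\boldsymbol\Omega)\Delta. \tag{A.1}$$

**Proof of Lemma 1:** Rotate so that $\mathbf x=(\mathbf u,\mathbf w)$ with $\mathbf u=\mathbf B^{\mathrm T}\mathbf x$. Each entry of $\mathbf{He}_a(\mathbf x)$ is a product of Hermite polynomials in distinct coordinates. An entry involving $\mathbf w$ has mean zero given $(\mathbf u,Y)$. Hence each block of $\mathbf T_j$ of order $a$ lies in $\operatorname{span}(\mathbf B)^{\otimes a}$.

For a tensor $\mathbf G$, the form $\langle\mathbf{He}_a(\mathbf x),\mathbf G\rangle$ is a sum of boundedly many terms $He_\alpha(\mathbf u)P_\alpha(\mathbf w)$, indexed by multi-indices $\alpha$. Here $P_\alpha$ has degree $a-|\alpha|$ and $\|P_\alpha\|_2\le C\|\mathbf G\|_F$. Gaussian hypercontractivity and the tail condition on $\mathbf u$ give the moment bound.

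Finally, $(1-\Delta)_+\mathbf I\preceq\mathbf B^{\mathrm T}\mathbf A\mathbf A^{\mathrm T}\mathbf B\preceq\mathbf I$. Taking tensor powers gives the first three inequalities in (A.1). The last follows from $U(\mathbf A)\le\operatorname{tr}(\mathbf A^{\mathrm T}\boldsymbol\Omega\mathbf A)$ and $\operatorname{tr}\{(\mathbf I-\mathbf A\mathbf A^{\mathrm T})\mathbf B\mathbf B^{\mathrm T}\}=\Delta$. □

**Lemma 2.** *Assume (C1) and $N\ge p$. Let $K$ be the number of columns of $\boldsymbol\Phi$, and let $\widehat{\boldsymbol\Omega}=m^{-1}\sum_j\widehat{\boldsymbol\Omega}_j$. Then*

$$E\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|\le C(p\operatorname{tr}\boldsymbol\Omega/N)^{1/2}+CL^C\{(mpK)^{1/2}+p\}/N .$$

*For fixed $\mathbf A$, the same statement holds with $\boldsymbol\Phi^{\mathbf A}$ and $\boldsymbol\Omega(\mathbf A)$ in place of $\boldsymbol\Phi$ and $\boldsymbol\Omega$.*

**Proof of Lemma 2:** We use only the moment bound of Lemma 1, which $\boldsymbol\Phi^{\mathbf A}$ inherits. Let $\mathbf E_{j,l}=\widehat{\mathbf T}_{j,l}-\mathbf T_j$. Summing the variances of the entries gives

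$$E\Big\|m^{-1}\sum_j\mathbf E_{j,l}\mathbf T_j^{\mathrm T}\Big\|_F^2\le Cp\operatorname{tr}\boldsymbol\Omega/N.$$

It remains to bound $\mathbf R=m^{-1}\sum_j\mathbf E_{j,1}\mathbf E_{j,2}^{\mathrm T}$.

Tropp (2016, Theorem I) implies the following for independent centered matrices $\mathbf X_i$ with dimensions at most $e^{CL}$:

$$E\Big\|\sum_i\mathbf X_i\Big\|^2\le CL\,v+CL^2E\max_i\|\mathbf X_i\|^2, \tag{A.2}$$

where $v=\max(\|\sum_i E\mathbf X_i\mathbf X_i^{\mathrm T}\|,\|\sum_i E\mathbf X_i^{\mathrm T}\mathbf X_i\|)$. We bound maxima over observations through moments of order $2L$.

Apply (A.2) first to $\mathbf E=(\mathbf E_{1,2},\dots,\mathbf E_{m,2})$, with one summand per observation. Here $v\le C(mK+p)/n$, and the expected squared maximum is at most $CL^CpK/n^2$. Since $p\le N$, we obtain $E\|\mathbf E\|^2\le CL^C(mK+p)/n$.

Next condition on $\mathbf E$ and apply (A.2) to $\mathbf R$. Its summands are $(\boldsymbol\Phi_{i,j}-\mathbf T_j)\mathbf E_{j,2}^{\mathrm T}/(m\lfloor n/4\rfloor)$, so

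$$v\le C\max(\|\mathbf E\|_F^2,\ p\|\mathbf E\|^2)/(m^2n)\le Cp\|\mathbf E\|^2/(m^2n).$$

Hence $Ev\le CL^C(mpK+p^2)/N^2$. The Marcinkiewicz–Zygmund inequality gives $\big\|\|\mathbf E_{j,2}\|_F\big\|_{2L}\le CL^C(pK/n)^{1/2}$. The expected squared maximum is therefore at most $CL^Cp^2K/(nN^2)\le CL^CmpK/N^2$. □

We turn to a Gaussian experiment. Let $k$ be even and $s>0$. Let $\gamma$ be the standard normal law on $(\mathbb R^p)^{\otimes k}$, and let $\pi$ be the uniform law on the unit sphere. Define

$$P_{\boldsymbol\beta}=\tfrac12N(s^{1/2}\boldsymbol\beta^{\otimes k},\mathbf I)+\tfrac12N(-s^{1/2}\boldsymbol\beta^{\otimes k},\mathbf I),\qquad \bar P=\int P_{\boldsymbol\beta}\,d\pi .$$

If the sign were known to be positive, the posterior of $\boldsymbol\beta$ given an observation $\mathbf W$ would be

$$\mu_{\mathbf W}(d\boldsymbol\beta)=Z(\mathbf W)^{-1}\exp\big(s^{1/2}\langle\mathbf W,\boldsymbol\beta^{\otimes k}\rangle-s/2\big)\,\pi(d\boldsymbol\beta),$$

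where $Z$ is the normalizing constant. Let $\|\mathbf W\|_*$ be the supremum of $\langle\mathbf W,\mathbf v_1\otimes\dots\otimes\mathbf v_k\rangle$ over unit vectors, and put $R=p/(4k^2s^{1/2})$.

We need one fact from Bakry and Émery (1985) and Aida and Stroock (1994). Suppose a probability measure $\mu$ on a sphere or Euclidean space has density proportional to $e^{-\psi}$, with $\operatorname{Ric}+\operatorname{Hess}\psi\succeq\varrho>0$. Then, for Lipschitz $f$ and $r\ge2$,

$$\|f-\mu(f)\|_{r}\le(r/\varrho)^{1/2}\big\|\,\|\nabla f\|\,\big\|_{r}. \tag{A.3}$$

For $\gamma$, we may take $\varrho=1$.

**Lemma 3.** *Let $p\ge4$, $\|\mathbf W\|_*\le R$ and $\mu=\mu_{\mathbf W}$. Define $M_a=\|\mu(\boldsymbol\beta^{\otimes a})\|_F$. Let $V_a(r)$ be the largest $L^r(\mu)$ norm of $\langle\mathbf G,\boldsymbol\beta^{\otimes a}-\mu(\boldsymbol\beta^{\otimes a})\rangle$ over $\|\mathbf G\|_F\le1$. For even $a\le2k$ and $r\ge2$,*

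$$M_a\le Cp^{-a/4},\qquad V_a(r)\le Cr^{a/2}p^{-(a+2)/4}.$$

**Proof of Lemma 3:** Along a unit-speed great circle, the second derivative of $\langle\mathbf W,\boldsymbol\beta^{\otimes k}\rangle$ is at most $k^2\|\mathbf W\|_*$ in absolute value. The sphere has Ricci curvature $p-2$. Hence (A.3) holds for $\mu$ with $\varrho=p/4$.

Because $k$ is even, $\mu$ is symmetric, and $M_a=0$ for odd $a$. For even $a\ge2$, let $\boldsymbol\beta,\boldsymbol\beta'$ be independent draws from $\mu$. Applying (A.3) to linear functions gives

$$M_a^2=E(\boldsymbol\beta^{\mathrm T}\boldsymbol\beta')^a\le(4a/p)^{a/2}.$$

We may take $\mathbf G$ symmetric. The partial derivatives of $\langle\mathbf G,\boldsymbol\beta^{\otimes a}\rangle$ are then $a\langle\mathbf G_i,\boldsymbol\beta^{\otimes(a-1)}\rangle$, where $\sum_i\|\mathbf G_i\|_F^2\le1$. By (A.3) and Minkowski's inequality,

$$V_a(r)\le2a(r/p)^{1/2}\{V_{a-1}(r)+M_{a-1}\},\qquad V_0=0,\quad M_0=1.$$

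Induction gives $V_a(r)\le Cr^{a/2}p^{-(a+1)/4}$ for odd $a$, and the stated bound for even $a$. □

**Lemma 4.** *Let $p\ge C$, $L\le p\le q\le3p^k$ and $sqL^k\le c_0p^2$, where $c_0$ is a sufficiently small constant. Put $\delta=sqL^kp^{-k/2-1}$. There is a set $\mathcal T$ with $\bar P(\mathcal T^c)\le Ce^{-L}$ such that every $S\subseteq\mathcal T$ with $\bar P(S)\ge e^{-q}$ satisfies*

$$\int\Big[\{P_{\boldsymbol\beta}(S)/\bar P(S)\}^{1/2}-1\Big]^2d\pi\le C(\delta+e^{-L})^2 .$$

**Proof of Lemma 4:** Note that $\delta\le c_0$ and $s\le p/4$. The subscripts $e$ and $o$ denote the even and odd parts of a function of $\mathbf W$. In particular, $d\bar P=Z_e\,d\gamma$.

*Step 1: the typical set.* Let $\mathcal G=\{\|\mathbf W\|_*\le R/2\}$. This set is convex, symmetric, and invariant under rotations of $\mathbb R^p$. A net argument gives $E_\gamma\|\mathbf W\|_*\le Cp^{1/2}\le R/4$. Gaussian concentration then yields

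$$\gamma(\mathcal G^c)\le e^{-R^2/32}\le e^{-C_1qL}, \tag{A.4}$$

where $C_1$ can be made as large as we wish by decreasing $c_0$.

On $\mathcal G$, Lemma 3 gives $\|\nabla\log Z\|=s^{1/2}M_k\le Cs^{1/2}p^{-k/4}$. Extend $\log Z$ from $\mathcal G$ with the same Lipschitz constant, and let $\zeta$ be the $\gamma$-mean of the extension. Since $sLp^{-k/2}\le\delta$, the set

$$\mathcal T=\{\mathbf W\in\mathcal G:\ |\log Z(\pm\mathbf W)-\zeta|\le C\delta^{1/2}\text{ for both signs}\}$$

has $\gamma(\mathcal T^c)\le3e^{-2L}$. As $E_\gamma Z=1$, this forces $\zeta\le C$. Consequently,

$$Z_e\le C\quad\text{and}\quad|Z_o|/Z_e\le C\delta^{1/2}\qquad\text{on }\mathcal T. \tag{A.5}$$

Let $\rho$ be the inner product of two independent draws from $\pi$. Its even moments are at most those of $N(0,1/p)$. Hence $E_\gamma Z^2=E\exp(s\rho^k)\le2$, and the Cauchy–Schwarz inequality gives $\bar P(\mathcal T^c)\le Ce^{-L}$.

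*Step 2: derivatives of a posterior mean.* Let $g$ be a function on the sphere with $1\le g\le2e^L$ and $\pi(g)\le2$. Put $h(\mathbf W)=\mu_{\mathbf W}(g)$. Writing $\mu=\mu_{\mathbf W}$ and $\boldsymbol\xi=\boldsymbol\beta^{\otimes k}-\mu(\boldsymbol\beta^{\otimes k})$, we have

$$\nabla h=s^{1/2}\mu(g\boldsymbol\xi),\qquad\nabla^2h=s\,\mu\{(g-h)\,\boldsymbol\xi\otimes\boldsymbol\xi\}.$$

Since $h\ge1$, Hölder's inequality gives, for any function $P$,

$$\mu(g|P|)\le h^{1-1/L}\{\mu(g|P|^L)\}^{1/L}\le Ch\|P\|_{L^L(\mu)}.$$

Therefore $\|\nabla h\|\le Cs^{1/2}V_k(L)h$ and $\|\nabla^2h\|\le CsV_k(2L)^2h$. Expanding $\boldsymbol\xi\otimes\boldsymbol\xi$ also gives $\|\nabla^2h\|_F\le Cs\{V_{2k}(L)+2M_kV_k(L)\}h$. By Lemma 3, whenever $\|\mathbf W\|_*\le R$,

$$\|\nabla h\|\le C(\delta/q)^{1/2}h,\qquad\|\nabla^2h\|\le C(\delta/q)h,\qquad\|\nabla^2h\|_F\le Cp^{1/2}(\delta/q)h. \tag{A.6}$$

*Step 3: the even part is of second order.* Let $\chi(\mathbf W)\in[0,1]$ be a fixed smooth function of the squared Euclidean distance from $\mathbf W$ to $\mathcal G$. Choose it to equal one at distance zero and to vanish beyond distance one. Because $\mathcal G$ is convex, $\nabla\chi$ is bounded and $C$-Lipschitz. Also, $\chi$ is even, rotation invariant, and supported in $\{\|\mathbf W\|_*\le R\}$.

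Put $F=\chi h$. The terms of $\nabla F$ and $\nabla^2F$ containing a derivative of $\chi$ vanish almost everywhere on $\mathcal G$. Elsewhere their Frobenius norms are at most $Cp^{k/2}e^L$. By (A.4), their $L^q(\gamma)$ norms are at most $e^{-L}/q$. All remaining norms and expectations in this step refer to $\gamma$.

By rotation invariance, the measure $E(\chi\mu_{\mathbf W})$ equals $(E\chi)\pi$. Hence $EF=\pi(g)E\chi$, and $|EF-\pi(g)|\le e^{-L}$. From (A.3) and (A.6), $\|F\|_q\le3+C\delta^{1/2}\|F\|_q$. Thus $\|F\|_q\le6$. Since $EF_o=0$, the same two inequalities give

$$\|F_o\|_q\le C(\delta^{1/2}+e^{-L}). \tag{A.7}$$

The gradient of $F_e$ is odd and so has mean zero. The Poincaré inequality therefore gives $E\|\nabla F_e\|^2\le E\|\nabla^2F\|_F^2$. Following Adamczak and Wolff (2015), we apply (A.3) to $F_e$ and then to $\|\nabla F_e\|$. Using (A.6) and $p\le q$, we obtain

$$\|F_e-EF\|_q\le q^{1/2}\big\|\,\|\nabla^2F\|_F\big\|_2+q\,\big\|\,\|\nabla^2F\|\,\big\|_q\le C(\delta+e^{-L}). \tag{A.8}$$

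*Step 4: duality.* Let $\ell(\boldsymbol\beta)=P_{\boldsymbol\beta}(S)/\bar P(S)$. Since $\chi=1$ on $\mathcal T$,

$$\pi(g\ell)=\frac1{\bar P(S)}\int_S(Zh)_e\,d\gamma=\frac1{\bar P(S)}\int_S\Big(F_e+\frac{Z_o}{Z_e}F_o\Big)d\bar P .$$

For any function $G$, Jensen's inequality and (A.5) give

$$\bar P(S)^{-1}\int_S|G|\,d\bar P\le(Ce^q)^{1/q}\|G\|_{L^q(\gamma)}.$$

Combining this with (A.5), (A.7) and (A.8), we get $|\pi\{g(\ell-1)\}|\le\eta$, where $\eta=C(\delta+e^{-L})\ge e^{-L}$.

For a subset $J$ of the sphere, take $g=1+\mathbf 1_J/\max\{\pi(J),e^{-L}\}$. As $\pi(\ell)=1$,

$$\Big|\int_J(\ell-1)\,d\pi\Big|\le\eta\max\{\pi(J),e^{-L}\}.$$

Apply this to $J_\pm=\{\pm(\ell-1)>2\eta\}$. It forces $\pi(J_\pm)<e^{-L}$, and hence $\int_{J_\pm}|\ell-1|\,d\pi\le\eta e^{-L}$. Finally, $(\ell^{1/2}-1)^2\le\min(|\ell-1|^2,|\ell-1|)$. The integral in the lemma is thus at most $4\eta^2+2\eta e^{-L}\le6\eta^2$. □

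## 4 Proof of Theorem 1

Lemma 1 implies $\lambda\le C$, so the assumption gives $N\ge p$. Apply Lemma 2 with $K\le Cp^{k-1}$ and $\operatorname{tr}\boldsymbol\Omega\le d\kappa\lambda$. By Markov's inequality, $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|\le c\lambda$ with probability at least $0.98$, for a constant $c$ as small as we wish.

On this event, $\widehat{\boldsymbol\Omega}$ has $d$ eigenvalues above $\lambda/2$, and the others are at most $\lambda/4$ in absolute value. By the Davis–Kahan theorem (Yu, Wang and Samworth, 2015), its top eigenvectors $\mathbf U$ satisfy $\operatorname{dist}(\mathbf U,\mathbf B)\le C\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|/\lambda\le1/4$.

With probability at least $0.98$, we have $\|\mathbf V_0\|\le Cp^{1/2}$ and $\sigma_{\min}(\mathbf U^{\mathrm T}\mathbf V_0)\ge c$. The largest principal angle between $\mathbf V_t=\widehat{\boldsymbol\Omega}^t\mathbf V_0$ and $\mathbf U$ then has tangent at most $C2^{-t}p^{1/2}$. In exact arithmetic, therefore, $\operatorname{dist}(\mathbf A,\mathbf B)\le1/2$.

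We now account for rounding. The last iterate has smallest singular value at least $c(\lambda/2)^t\ge e^{-CL^2}$. With probability at least $0.98$, all $\widehat{\mathbf T}_{j,l}$ have norm at most $e^{CL}$. All transmitted numbers, and all factors by which a rounding error is amplified, are then at most $e^{CL^2}$. Fixed-point arithmetic with a sufficiently large multiple of $L^2$ bits thus keeps $\operatorname{dist}(\mathbf A,\mathbf B)\le1$, and makes rounding in Step 3 negligible.

Step 3 uses observations independent of $\mathbf A$. By (A.1), $\boldsymbol\Omega(\mathbf A)$ has column space $\operatorname{span}(\mathbf B)$ and $d$th eigenvalue at least $2^{-k}\lambda$. Apply Lemma 2 with $K\le C$, followed by Markov's inequality and the Davis–Kahan theorem. This gives (1.2) with conditional probability at least $0.98$. □

## 5 Proof of Theorem 2

By the last paragraph of Section 4, in (a) and (c) it suffices to find $\mathbf A$ with $\operatorname{dist}(\mathbf A,\mathbf B)\le1$ from the first two subsamples.

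(a) Take a net $\mathcal N$ of the $d$-dimensional subspaces with a small constant mesh, so that $\log|\mathcal N|\le Cp$. By (A.1) and (C2), some $\mathbf A\in\mathcal N$ has $U(\mathbf A)\ge\operatorname{tr}\boldsymbol\Omega-\lambda/8$.

The matrix $\mathbf A^{\mathrm T}\boldsymbol\Phi^{\mathbf A}$ has boundedly many entries. Each is some $z_h(Y)$ times a polynomial in $\mathbf A^{\mathrm T}\mathbf x$. Replace this matrix by zero when $\|\mathbf A^{\mathrm T}\mathbf x\|^2>CL$. This changes its mean by at most $e^{-2L}$ and bounds its entries by $CL^{k/2}$.

Let $\widehat U_j(\mathbf A)$ be the inner product of its averages over the first two subsamples at node $j$, and let $\widehat U=m^{-1}\sum_j\widehat U_j$. Expand both averages about their means. Hoeffding's inequality controls the linear terms. The quadratic terms are independent across nodes, centered, and sub-exponential with norm at most $CL^k/n$, so Bernstein's inequality controls them. For $t\ge1$, with probability at least $1-Ce^{-t}$,

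$$|\widehat U(\mathbf A)-U(\mathbf A)|\le CL^k\big[(t\operatorname{tr}\boldsymbol\Omega/N)^{1/2}+\{(mt)^{1/2}+t\}/N\big]. \tag{A.9}$$

Take $t=Cp$. With probability at least $0.98$, the error is then at most $\lambda/8$ on all of $\mathcal N$. A maximizer $\mathbf A$ of $\widehat U$ over $\mathcal N$ has $U(\mathbf A)\ge\operatorname{tr}\boldsymbol\Omega-3\lambda/8$. By (A.1), $\operatorname{dist}^2(\mathbf A,\mathbf B)\le3/4$.

(b) Treat all the data as one node, with $\widehat{\mathbf T}_l=m^{-1}\sum_j\widehat{\mathbf T}_{j,l}$, and apply Theorem 1 with $m=1$. For $k=2$, both dimensions of $\widehat{\mathbf T}_l$ are $O(p)$. Multiplying $d$ vectors by $\widehat{\mathbf T}_l$ or its transpose therefore costs each node $O(p)$ numbers.

(c) Each node sends its maximizer of $\widehat U_j$ over $\mathcal N$ and the maximum value. The center keeps the maximizer with the largest value. Let $\lambda_*=\max_j\operatorname{tr}\boldsymbol\Omega_j\ge\lambda$. Apply (A.9) to each node separately, with $t=C(p+L)$. With probability at least $0.98$, all errors are at most $\lambda_*/8$.

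The selected pair $(j,\mathbf A)$ then has population criterion at least $5\lambda_*/8$. By (A.1) for that node, this criterion is at most $(1-\Delta)\lambda_*$. Hence $\operatorname{dist}^2(\mathbf A,\mathbf B)\le3/4$. □

## 6 Proof of Theorem 3

*Reduction to the Gaussian experiment.* Put $s=Cn_*\theta^2$, and suppose node $j$ observes $\mathbf W_j\sim N(\sigma_js^{1/2}\boldsymbol\beta^{\otimes k},\mathbf I)$. Let $\mathcal A$ be a linear map with $\|\mathcal A\|^2\le s$. Using independent standard normal noise $\mathbf e$, the node can generate

$$s^{-1/2}\mathcal A\mathbf W_j+(\mathbf I-\mathcal A\mathcal A^{\mathrm T}/s)^{1/2}\mathbf e\ \sim\ N(\sigma_j\mathcal A\boldsymbol\beta^{\otimes k},\mathbf I). \tag{A.10}$$

For Example 1, draw fair signs $Y_i$ and standard normal vectors $\mathbf g_i$, and let $\mathcal A\mathbf W=(\theta Y_i\mathbf W\mathbf g_i)_{i\le n}$. Then

$$\|\mathcal A\|=\theta\|(\mathbf g_1,\dots,\mathbf g_n)\|\le4\theta n_*^{1/2}$$

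with probability at least $1-e^{-L}$. The components of (A.10) are $\mathbf r_i=\sigma_j\theta Y_i\boldsymbol\beta\boldsymbol\beta^{\mathrm T}\mathbf g_i+\boldsymbol\varepsilon_i$, with independent standard normal $\boldsymbol\varepsilon_i$. Setting $\mathbf x_i=(\mathbf g_i+\mathbf r_i)/\sqrt2$ produces a sample from Example 1.

For Example 2, draw standard normal $\mathbf x_i$, and let $\mathcal A\mathbf W=(\theta\langle\mathbf{He}_k(\mathbf x_i),\mathbf W\rangle)_{i\le n}$. Then (A.10) is the vector of responses. The vectorized tensor $\mathbf{He}_k(\mathbf x_i)$ has second moment matrix at most $k!\,\mathbf I$. Its squared length is at most $Cp^k$ outside an event of probability $e^{-2p}$.

The matrix Chernoff inequality (Tropp, 2012) concerns a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $u$. It states that the norm of the sum exceeds $t$ with probability at most $r2^{-t/u}$, provided $t$ is at least $2e$ times the norm of the mean. After truncation, it gives $\|\mathcal A\|^2\le C\theta^2(n+p^kL)$ with probability at least $1-Ce^{-L}$.

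In both examples, the simulation fails at some node with probability at most $Cme^{-L}\le C/p$. It thus suffices to study $b$-bit protocols whose inputs, given $\boldsymbol\beta$, are independent with law $P_{\boldsymbol\beta}$. By conditioning on all auxiliary randomness, we may take the protocol to be deterministic.

*Reduction to one node.* Put $q=3b$. By (2.1) and $\lambda\asymp\theta^2$, Lemma 4 applies, and $m\delta^2$ is at most a constant as small as we wish. Let each node first write one extra bit, indicating whether $\mathbf W_j\in\mathcal T$.

The inputs producing a transcript $\tau$ form a product set $S_1(\tau)\times\dots\times S_m(\tau)$. Each factor is contained in $\mathcal T$ or in $\mathcal T^c$. Consider three laws of the transcript:

- $Q$, when all inputs are independent with law $\bar P$;
- $Q_{\boldsymbol\beta}$, when all inputs are independent with law $P_{\boldsymbol\beta}$;
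- $Q_{j,\boldsymbol\beta}$, obtained from $Q$ by giving input $j$ alone the law $P_{\boldsymbol\beta}$.

Write $\operatorname{hel}^2(Q,Q')=\sum_\tau\{Q(\tau)^{1/2}-Q'(\tau)^{1/2}\}^2$. For any such protocol and any two input laws, Braverman et al. (2016, Lemma 2), building on Jayram (2009), show that

$$\operatorname{hel}^2(Q,Q_{\boldsymbol\beta})\le C\sum_{j=1}^m\operatorname{hel}^2(Q,Q_{j,\boldsymbol\beta}), \tag{A.11}$$

with an absolute constant $C$. By the product structure,

$$\int\operatorname{hel}^2(Q,Q_{j,\boldsymbol\beta})\,d\pi=E_{\tau\sim Q}\int\Big[\{P_{\boldsymbol\beta}(S_j(\tau))/\bar P(S_j(\tau))\}^{1/2}-1\Big]^2d\pi .$$

The inner integral never exceeds 2.

Fix the inputs of the other nodes. At most $2^{b+1}$ transcripts remain possible, and their sets $S_j(\tau)$ partition the sample space of node $j$. Hence

$$Q[\bar P\{S_j(\tau)\}<e^{-q}]\le2^{b+1}e^{-q}\le e^{-L}.$$

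Also, $Q\{S_j(\tau)\subseteq\mathcal T^c\}=\bar P(\mathcal T^c)\le Ce^{-L}$. Lemma 4 covers all other transcripts, so (A.11) gives

$$\int\operatorname{hel}^2(Q,Q_{\boldsymbol\beta})\,d\pi\le Cm(\delta^2+e^{-L})\le1/100.$$

*Conclusion.* The joint law of $(\boldsymbol\beta,\tau)$ is within total variation distance $1/10$ of $\pi\times Q$. Under $\pi\times Q$, we have $E(\widehat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta)^2=1/p$. The event $\operatorname{dist}(\widehat{\boldsymbol\beta},\boldsymbol\beta)\le1$ is the event $(\widehat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta)^2\ge1/2$, so it has probability at most $2/p$ under that law. Its probability in the original experiment is at most $1/10+C/p\le1/4$. □

## 7 Proof of Theorem 4

Let $f_a$ be the coefficients of $f$ in the orthonormal Hermite basis, and put $\psi(\rho)=\sum_{a\ge k}f_a^2\rho^a$. Then $|\psi(\rho)|\le|\rho|^k$ on $[-1,1]$. Let $\mathcal L_{\boldsymbol\beta}$ be the likelihood ratio against $\theta=0$, averaged over the signs. With $\rho=\boldsymbol\beta^{\mathrm T}\boldsymbol\beta'$, Hermite orthogonality gives

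$$E_0(\mathcal L_{\boldsymbol\beta}\mathcal L_{\boldsymbol\beta'})=\Psi(\rho)\stackrel{\text{def}}{=}\left[\frac{\{1+\theta^2\psi(\rho)\}^n+\{1-\theta^2\psi(\rho)\}^n}{2}\right]^m\le\cosh^m(n\theta^2|\rho|^k).$$

The power series $\Psi(\rho)=\sum_a\Psi_a\rho^a$ has nonnegative coefficients. Its $a$th term is the inner product of the components of $\mathcal L_{\boldsymbol\beta}$ and $\mathcal L_{\boldsymbol\beta'}$ of Hermite degree $a$ in the predictors. Its first nonconstant term has degree $2k$, whereas a common link would give degree $k$.

(a) For independent uniform $\boldsymbol\beta,\boldsymbol\beta'$ and $a\le D$, we have $0\le E\rho^a\le(D/p)^{a/2}$. The projection of $\int\mathcal L_{\boldsymbol\beta}\,d\pi-1$ onto degrees at most $D$ therefore has squared norm

$$\sum_{a=1}^D\Psi_aE\rho^a\le\Psi\{(D/p)^{1/2}\}-1\le\exp\{mn^2\theta^4(D/p)^k/2\}-1.$$

The claim follows from the Cauchy–Schwarz inequality.

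(b) We have $k\ge2$ and $\cosh x\le\exp\{\min(x,x^2/2)\}$ for $x\ge0$. The assumption thus gives $\Psi(\rho)\le\exp(p\rho^2/8)$. By the Cauchy–Schwarz inequality,

$$E(\widehat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta)^2=E_0\Big\langle\widehat{\boldsymbol\beta}\widehat{\boldsymbol\beta}^{\mathrm T},\int\boldsymbol\beta\boldsymbol\beta^{\mathrm T}\mathcal L_{\boldsymbol\beta}\,d\pi\Big\rangle\le[E\{\rho^2\Psi(\rho)\}]^{1/2}\le Cp^{-1/2}.$$

The last step compares the even moments of $\rho$ with those of $N(0,1/p)$. □
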